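# Necessary and Sufficient Conditions for Barrier Pairs in Uncertain Output Feedback Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Tanaka gave a sufficient condition for an uncertain linear plant to have an output feedback barrier pair. We give a necessary and sufficient condition, allowing arbitrary causal controllers and barrier functions that are Lipschitz in the plant state. The plant has polytopic uncertainty, a bounded symmetric polytopic safe set, input limits, and a positive bound on its measurement noise. A barrier pair exists exactly when some causal controller meets the safety and convergence requirements with a positive margin, and exactly when a finite game on input-output records can be won at some resolution. At resolution $\tau$, the game either yields a barrier pair or proves that no causal controller has normalized margin $20\tau$. For fixed $\tau$ and a fixed number of channels, it is solved in time polynomial in the plant order and the number of uncertain parameters. The cost grows at least exponentially in $1/\tau$, and polynomial dependence is impossible unless P = NP. The same game gives a safe switching system that ends every override in bounded time and overrides only when no causal controller could keep margin $20\tau$.

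## I. Introduction

A barrier pair [3] consists of a safety controller and a function that certifies it. The function also tells a supervisor when the controller has to take over from an unverified input. With noisy outputs and an uncertain model, both tasks must be carried out without knowing the state.

He and Tanaka [1] treated this problem for single-input single-output (SISO) plants with uncertain coefficients. Their Proposition 1 produces an ellipsoidal barrier function and a linear time-invariant (LTI) controller from a bilinear matrix inequality. Their Proposition 2 bounds the barrier function online by a maximum over all vertices of the parameter box. The sequel [2] adds multivariable plants and composite barrier functions. Other designs use affine policies [4] or backup barrier functions [5]. When such a design fails, a safe controller may still exist. Moreover, the switch in [1] tests an upper bound on the barrier function, while only the function itself is shown to fall below the release threshold.

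Exact conditions can be written in terms of the set of states consistent with the data [6], [7], but these sets range over an infinite-dimensional space. Abstractions built from finite input-output windows are sound [8], and the refinement in [9] succeeds whenever a suitable finite abstraction exists. Completeness up to a perturbation is known for state feedback through state space grids [10], and for barrier certificates of autonomous systems [11]. In stochastic control, finite windows are nearly optimal when the filter is stable [12]. We combine the windows of [8] with the notion of completeness in [10]. The main new step, Lemma 3, shows by convexity that old data can be discarded without any stability or observability assumption. No state space grid is then needed.

For the plants of Sec. II, we obtain three results.

1. Sec. III replaces the sufficient condition of [1] by a necessary and sufficient one (Theorem 1). At fixed resolution and channel dimensions, it is checked in polynomial time.
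2. Sec. IV gives a fault detector that computes the barrier value exactly, always returns control, and intervenes only when no causal controller has a prescribed margin (Theorem 2).
3. Sec. V gives a plant of the form in [1] that has a barrier pair, although no LTI controller of any finite order is safe.

**Notation.** We write $|\cdot|$, $|\cdot|_1$, $|\cdot|_2$ for the maximum, sum and Euclidean norms. Matrix norms are induced. Signals are measurable, and their bounds hold almost everywhere.

## II. Preliminaries

This section fixes the model, defines barrier pairs and margins, and states the problem.

### A. State Model

Let $h\triangleq(y,u)\in\mathbb R^m$ collect the measured outputs and the inputs, with at least one of each. The plant $\Sigma_p$ is
$$
\begin{aligned}
\dot x_p&=Ax_p+G(\theta,\delta)\begin{bmatrix}h\\ z\end{bmatrix}+D\delta,\\
z&=Lx_p+H(\theta)z,\\
y&=Cx_p+C_zz+w,\qquad |w|\le\bar w .
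\end{aligned}\tag{1}
$$
Here $x_p\in\mathbb R^n$, the signal $z\in\mathbb R^{n_z}$ is unmeasured, and $G,H$ are affine. The parameter $\theta$ is constant in a unit cube $\Theta=\{|\theta|\le1\}$, while $\delta(t)$ varies arbitrarily in a unit cube $\Delta$. We assume $\bar w>0$ and $\|H(\theta)\|\le1/4$ on $\Theta$.

The plant of [1] is the case $m=2$, $n_z=0$, $D=0$, $G=[b_y\ \ b_u]$, with constant or varying coefficients. The model of [2] with constant affine parameters is obtained by letting $z$ contain $\bar Cx_p$ and a small multiple of $\Theta_c\bar Cx_p$, in the notation of that paper.

The input set is $\mathcal U\triangleq\{|u|\le1\}$. The safe set $\mathcal X_s\triangleq\{x_p:|f_i^{\mathsf T}x_p|\le1\ \forall i\}$ is bounded, so it is the unit ball of a norm $\|\cdot\|$. The initial set $\mathcal X_0$ and the residual set $\mathcal X_r$ are nonempty polytopes in $\mathcal X_s$, given by inequalities. We put $\mathcal X^\eta\triangleq\{x:x+\eta\mathcal X_s\subseteq\mathcal X\}$.

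By rescaling $z$, then $y$, then time, we arrange that
$$
\|L\|\le\tfrac14,\quad \|C\|+\|C_z\|\le\tfrac14,\quad \bar w\le\tfrac14,\quad 2\|A\|+2\max\|G\|+\|D\|\le1. \tag{2}
$$
Margins and resolutions refer to these units.

Let $\xi\triangleq(x_p,\theta)\in\mathbb R^n\times\Theta$, with $\|\xi\|\triangleq\max\{\|x_p\|,|\theta|\}$, and let $\Xi_0\triangleq\mathcal X_0\times\Theta$. Solving for $z=z(\xi)$ turns (1) into
$$\dot\xi=F(\xi,h,\delta),\qquad y=c(\xi)+w.$$
The map $F$ is affine in $h$ and in $\delta$ separately, and $c$ is linear in $x_p$.

Since $\Theta$ is symmetric, $G$ and $H$ are Lipschitz in $\theta$ with constants $\max\|G\|$ and $1/4$. Also $|z(\xi)|\le\|x_p\|/3$, so $z(\xi)$ is 1-Lipschitz on $\|x_p\|\le2$. Thus, for $\|x_p\|\le2$ and $|h|\le1$,
$$
\|F\|\le1,\quad |c|\le\tfrac12,\quad F\text{ and }c\text{ are 1-Lipschitz in each of }\xi\text{ and }h. \tag{3}
$$

**Definition 1.** An *$\eta$-trajectory* for data $h(\cdot)$ is an absolutely continuous path $\xi$ in $\mathbb R^n\times\Theta$ such that, for some $\delta(t)\in\Delta$,
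$$\|\dot\xi-F(\xi,h,\delta)\|\le\eta,\qquad |y-c(\xi)|\le\bar w+\eta .$$
A *true* trajectory is one with $\eta=0$.

For $\eta\le1/4$, the bound $\|x_p\|\le2$ implies $|y|\le1$.

**Lemma 1.** Let $\xi$ be an $\eta$-trajectory for data $|h|\le1$, starting at time $s$, with $\|x_p\|\le3/2$. Let $\xi'_s\in\mathbb R^n\times\Theta$ be at distance $d\le1/2$ from $\xi(s)$. Then the same data have an $(\eta+2d)$-trajectory $\xi'$ from $\xi'_s$ with
$$\|\xi'(t)-\xi(t)\|\le d\max\{0,1-(t-s)\}.$$

*Proof.* Add $\max\{0,1-(t-s)\}(\xi'_s-\xi(s))$ to $\xi(t)$ and clip the parameter coordinates to $\Theta$. Clipping increases neither their speed nor their distance from $\theta(t)$. The added velocity is at most $d$. By (3), $F$ and $c$ change by at most $d$. ∎

### B. Barrier Pairs

A *controller* is any causal map from output signals to $\mathcal U$-valued input signals. It may be nonlinear, discontinuous, time-varying or infinite-dimensional. A *state* $x_k$ of a controller $\Sigma_k$ ranges over an arbitrary set and may include a clock. We require only that $x_k(s)$ and the output on $[s,t)$ determine $x_k(t)$ and the input on $[s,t)$.

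**Definition 2.** Fix $\varepsilon\in(0,1)$. A *barrier pair* consists of a controller $\Sigma_k$ and a function $\mathbf B(\xi,x_k)\ge0$, Lipschitz in $\xi$ uniformly in $x_k$, with the following properties for some $\lambda>0$ and $0\le\varepsilon_0<\varepsilon$.

- **(a)** Along every true closed-loop trajectory, $\mathbf B(s)\le1$ implies $\mathbf B(t)\le\max\{\varepsilon_0,\mathbf B(s)-\lambda(t-s)\}$ for $t\ge s$.
- **(b)** $\mathbf B\le1$ implies $x_p\in\mathcal X_s$, and $\mathbf B\le\varepsilon$ implies $x_p\in\mathcal X_r$.
- **(c)** $\sup_{\xi\in\Xi_0}\mathbf B(\xi,x_k(0))<1$.

Every pair synthesized in [1] qualifies, with $\mathcal X_0=\{0\}$ and any $\mathcal X_r$ containing the projection of its residual ellipsoid. Indeed, there $\dot{\mathbf B}<0$ on the compact shell $\varepsilon\le\mathbf B\le1$, so $\dot{\mathbf B}\le-\lambda$ on a slightly larger shell. Saturating the input changes nothing where $\mathbf B\le1$.

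**Definition 3.** A controller has *margin $\eta$ from a set $\Xi$* if, for some $T_r<\infty$, every closed-loop $\eta$-trajectory from $\Xi$ satisfies $x_p(t)\in\mathcal X_s^\eta$ for $t\ge0$ and $x_p(t)\in\mathcal X_r^\eta$ for $t\ge T_r$. Trajectories on finite intervals are included.

A controller with margin $\eta$ also has every smaller margin.

### C. Problem Statement

**Problem.** Characterize the plants that have a barrier pair, and construct one when it exists. Then design a switching system $\Sigma_s$ that keeps $x_p\in\mathcal X_s$ and passes an original input $\hat u(t)\in\mathcal U$ whenever some controller could still guarantee a given margin.

## III. Barrier Pair Synthesis

We first show that a barrier pair implies a positive margin. We then define a finite game, show that a positive margin makes it winnable, and turn a winning strategy into a barrier pair.

### A. Margin of a Barrier Pair

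**Proposition 1.** For each barrier pair and each $\beta_0<1$ there is $\eta>0$ with the following property. For every controller state $x_k^0$, some controller has margin $\eta$ from $\{\xi:\mathbf B(\xi,x_k^0)\le\beta_0\}$.

*Proof.* Let $\Lambda$ be the Lipschitz constant of $\mathbf B$. Choose $\alpha\in(0,1/2]$ with
$$16\Lambda\alpha\le\min\{\lambda,\ \varepsilon-\varepsilon_0,\ 1-\beta_0\},$$
and put $\eta=\alpha\bar w/2$ and $\varepsilon_1=(\varepsilon+\varepsilon_0)/2$. Run $\Sigma_k$ from $x_k^0$ on the signal $\tilde y=(1-\alpha)y$.

Consider a closed-loop $\eta$-trajectory for as long as $\|x_p\|\le3/2$. Put $\tilde\xi=((1-\alpha)x_p,\theta)$ and $\tilde h=(\tilde y,u)$. By (3) and the linearity of $c$ in $x_p$,
$$
\|\dot{\tilde\xi}-F(\tilde\xi,\tilde h,\delta)\|\le\eta+\alpha+\tfrac32\alpha+\alpha\le4\alpha,\qquad
|\tilde y-c(\tilde\xi)|\le\bar w-\eta .
$$
Fix $s$, and let $\chi$ solve $\dot\chi=F(\chi,\tilde h,\delta)$ with $\chi(s)=\tilde\xi(s)$. For $0\le t-s\le\bar w/16$, Gronwall's inequality gives
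$$\|\chi(t)-\tilde\xi(t)\|\le8\alpha(t-s)\le\eta.$$
Hence $\chi$ is a true trajectory for $\tilde h$, in closed loop with $\Sigma_k$ and with the same controller states.

Write $\beta(t)=\mathbf B(\tilde\xi(t),x_k(t))$. If $\beta(s)\le1$, property (a) gives, on this interval,
$$
\beta(t)\le\max\{\varepsilon_0,\beta(s)-\lambda(t-s)\}+8\Lambda\alpha(t-s)\le\max\{\varepsilon_1,\beta(s)-\tfrac\lambda2(t-s)\}.
$$
Iteration yields $\beta(t)\le\max\{\varepsilon_1,\beta_0+\Lambda\alpha-\lambda t/2\}$.

Every $x'$ within $\eta$ of $x_p(t)$ is within $2\alpha$ of $(1-\alpha)x_p(t)$. So $\mathbf B((x',\theta(t)),x_k(t))\le\beta(t)+2\Lambda\alpha$. This is at most $1$, and at most $\varepsilon$ for $t\ge2/\lambda$. Property (b) gives both inclusions of Definition 3. In particular, $\|x_p\|$ never reaches $3/2$. ∎

### B. Finite Description of the Data

A *resolution* is a number $\tau\le1/100$ with $1/\tau$ a positive integer. Time is divided into *blocks* of length $\tau$. Let $\mathcal G_y,\mathcal G_u,\mathcal G_z$ be the points of the respective unit cubes with coordinates in $\tau\mathbb Z$, and let $[\cdot]$ denote rounding to a nearest grid point. Define
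$$\mathcal G\triangleq\mathcal G_y\times\mathcal G_u,\qquad J\triangleq(2/\tau+1)^m,\qquad M\triangleq2J^2,\qquad N\triangleq\tau^{-2}.$$
The grid $\mathcal G$ has $J\ge\tau^{-2}$ points $g=(y_g,u_g)$. A *histogram* is a probability vector on $\mathcal G$ whose entries are multiples of $1/M$.

We need two relations between a histogram $\mu$ and a block of data $|h|\le1$.

- $\mu$ *covers* $h$ if there are probability weights $p_g(t)$ with $|h-\sum_gp_gg|\le\tau$ whose block means $\nu_g$ satisfy $|\nu-\mu|_1\le\tau$. In addition, whenever $\mu_g>0$, we require $|y(t)-y_g|\le\tau$ on a set of positive measure.
- $\mu$ *fits* $h$ if the block has a partition into sets $E_g$ of relative lengths $\nu_g$, with $|\nu-\mu|_1\le\tau$, such that the mean of $h$ on each non-null $E_g$ is within $\tau$ of $g$. In addition, almost every $y(t)$ must be within $\tau$ of some $y_g$ with $\mu_g>0$.

The *record* of a block is the following histogram. Let $\nu_g$ be the fraction of time with $[h(t)]=g$. Round all entries except a largest one up to multiples of $1/M$, and subtract the excess from that entry. The excess is at most $J/M<1/J$. So the support is unchanged, and the total change is at most $1/J\le\tau$. The record therefore both covers and fits the block.

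A pair $(\xi,\xi')$ of points in $\mathbb R^n\times\Theta$ is a *$\rho$-step under $\mu$* if $\|\xi\|\le1$ and, for some $\delta_g\in\Delta$,
$$
\Big\|\xi'-\xi-\tau\sum_g\mu_gF(\xi,g,\delta_g)\Big\|\le\rho\tau,\qquad
|y_g-c(\xi)|\le\bar w+\rho\ \text{ if }\mu_g>0. \tag{4}
$$
For $\rho\le10\tau$, a step satisfies $\|\xi'-\xi\|\le2\tau$.

**Lemma 2.**

1. A $\tau$-trajectory with $\|\xi(0)\|\le1$ and $u\in\mathcal U$ stays within $2\tau$ of $\xi(0)$ on $[0,\tau]$, and has $|h|\le1$ there. If $\mu$ covers its data, then $(\xi(0),\xi(\tau))$ is a $5\tau$-step under $\mu$.
2. If $\mu$ fits $h$ and $(\xi,\xi')$ is a $10\tau$-step under $\mu$, then some $14\tau$-trajectory for $h$ joins $\xi$ to $\xi'$ and stays within $2\tau$ of $\xi$.

*Proof.* 1) While $\|x_p\|\le2$, we have $|h|\le1$ and $\|\dot\xi\|\le1+\tau$. This proves the first claim. By (3),
$$\Big\|\dot\xi-\sum_gp_g(t)F(\xi(0),g,\delta(t))\Big\|\le\tau+2\tau+\tau .$$
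Take $\delta_g=\int p_g\delta\big/\!\int p_g$, or $\delta_g=0$ if $\nu_g=0$. The sum then integrates to $\tau\sum_g\nu_gF(\xi(0),g,\delta_g)$. Replacing $\nu$ by $\mu$ costs at most $\tau^2$. If $\mu_g>0$, comparison at a time with $|y(t)-y_g|\le\tau$ gives $|y_g-c(\xi(0))|\le\bar w+4\tau$.

2) Put $\delta(t)=\delta_g$ on $E_g$, and keep $\xi$ fixed in the integrals below. The vector $r=\xi'-\xi-\int_0^\tau F(\xi,h,\delta)\,dt$ satisfies $\|r\|\le10\tau^2+2\tau^2$. Consider the path
$$t\mapsto\xi+\int_0^tF(\xi,h,\delta)\,ds+\frac t\tau r.$$
It joins $\xi$ to $\xi'$ and stays within $\tau+12\tau^2\le2\tau$ of $\xi$. Its parameter part is a segment in $\Theta$. Its velocity error is at most $12\tau+2\tau$, and its output error is at most $\bar w+13\tau$. ∎

A *letter* $\ell=(\mu,\sigma)$ is a pair of histograms. The first will come from the game, and the second from the record. A step under $\ell$ is a step under both.

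To make steps convex, attach a *label* $\zeta\in\mathcal G_z$ to the letter. A *labelled* step is defined by using $\zeta$ in place of $z(\xi)$ in (4) and requiring
$$|\zeta-Lx_p-H(\theta)\zeta|\le\tau. \tag{5}$$
All constraints are now linear in $(\xi,\xi',\delta_g)$. The label $[z(\xi)]$ satisfies (5), and (5) implies $|\zeta-z(\xi)|\le4\tau/3$. By (2), passing between steps and labelled steps increases $\rho$ by at most $\tau$ in either direction.

A *window* $\omega$ is a string of at most $N+1$ labelled letters. A *chain* for $\omega$ is a sequence of consecutive labelled $6\tau$-steps under these letters. It must start in $\Xi_0$ if $\omega$ has length at most $N$. Let $K(\omega)$ be the polytope of end points of such chains.

As in the subset construction [13], a *memory* $\Omega$ is a set of windows with nonempty $K(\omega)$. We write $K(\Omega)$ for the union of these polytopes. The initial memory $\Omega_0$ contains only the empty string, so $K(\Omega_0)=\Xi_0$.

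To form $\Omega\oplus\ell$, append $\ell$ with every label to every window of $\Omega$. Keep the last $N+1$ letters of each string, and discard windows that have no chain. By construction,
$$
\xi\in K(\Omega)\text{ and }(\xi,\xi')\text{ a }5\tau\text{-step under }\ell\ \Longrightarrow\ \xi'\in K(\Omega\oplus\ell). \tag{6}
$$
If $n_z=0$, there is only one label, and we use only memories with at most one window.

The next lemma shows that forgetting old letters costs only a small perturbation, however long the history is.

**Lemma 3.** If $\xi^*\in K(\Omega_0\oplus\ell_1\oplus\dots\oplus\ell_q)$, there are points $\xi_0\in\Xi_0,\xi_1,\dots,\xi_q=\xi^*$ such that each $(\xi_{i-1},\xi_i)$ is a $10\tau$-step under $\ell_i$.

*Proof.* Take a window whose polytope contains $\xi^*$, and trace it back through the updates. This labels all $q$ letters so that, for each $j\le q$, the window ending at letter $j$ has a chain
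$$\xi^j_i,\qquad\max\{0,j-N-1\}\le i\le j.$$
Choose the last chain with $\xi^q_q=\xi^*$, and put $\xi^j=\xi^q$ for $j>q$. Average the overlapping chains:
$$\xi_i\triangleq\frac1N\sum_{j=i+1}^{i+N}\xi^j_i,\qquad0\le i\le q .$$
Then $\xi_q=\xi^*$. Also $\xi_0\in\Xi_0$, because the first $N$ chains start in this convex set.

For $i<q$, put $\tilde\xi=\frac1N\sum_{j=i+1}^{i+N}\xi^j_{i+1}$. The pairs $(\xi_i^j,\xi_{i+1}^j)$ share one letter and one label. By convexity, $(\xi_i,\tilde\xi)$ is a labelled $6\tau$-step. Every chain point has norm at most $1+2\tau$, so
$$\|\xi_{i+1}-\tilde\xi\|=\frac1N\big\|\xi_{i+1}^{i+N+1}-\xi_{i+1}^{i+1}\big\|\le3\tau^2 .$$
Thus $(\xi_i,\xi_{i+1})$ is a labelled $9\tau$-step, and hence a $10\tau$-step. ∎

### C. Rank Conditions for Invariance

The *block game* has $M$ rounds. In each round nature names $a\in\mathcal G_y$, and the controller replies with $b\in\mathcal G_u$. Let $\mu$ be the empirical distribution of the $M$ pairs. Nature then names any histogram $\sigma$, and the outcome is $\ell=(\mu,\sigma)$.

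The following conditions take the place of the matrix inequalities in [1].

**Definition 4.** A *rank function* maps memories to $\{0,1,\dots,\infty\}$, has $R(\emptyset)=0$, and satisfies two conditions.

- **(R1)** If $R(\Omega)<\infty$, then $K(\Omega)\subseteq\mathcal X_s^{3\tau}\times\Theta$, and the controller can force an outcome with $R(\Omega\oplus\ell)\le\max\{R(\Omega)-1,0\}$.
- **(R2)** If $R(\Omega)=0$, then $K(\Omega)\subseteq\mathcal X_r^{3\tau}\times\Theta$, and $R(\Omega\oplus\ell)<\infty$ for every letter $\ell$.

Assigning $\infty$ to every nonempty memory gives a rank function. The conditions at $\Omega$ are preserved when other ranks decrease. So the pointwise minimum of all rank functions is a rank function. We denote it by $R_\tau$ and its largest finite value by $\bar R$.

For data $h$ on $[0,t]$, let $\Xi^\eta(h)$ be the set of end points of their $\eta$-trajectories from $\Xi_0$.

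**Proposition 2.** Let $|h|\le1$ be data on $[0,i\tau]$, where $i\ge0$. Let $\ell_1,\dots,\ell_i$ be letters whose second entries are the records of these blocks, and put $\Omega=\Omega_0\oplus\ell_1\oplus\dots\oplus\ell_i$. If some controller $\Gamma$ has margin $20\tau$ from $\Xi^{20\tau}(h)$, then $R_\tau(\Omega)<\infty$ and $R_\tau(\Omega\oplus\ell)<\infty$ for every $\ell$.

*Proof.* We use $\Gamma$ to play successive block games. When nature names $a$, extend the signal fed to $\Gamma$ by the constant $a$ for time $\tau/M$. Reply with the rounded mean of the input that $\Gamma$ produces in that time. Causality makes this a legal strategy. Grouping the rounds by their pair of moves shows that $\mu$ fits the simulated block.

A *continuation* $\pi$ is a finite sequence of such plays and of arbitrary *inserted* letters, with at least $1/\tau$ plays between any two insertions. Insertions are not shown to $\Gamma$. Let $\Omega_\pi$ be the memory reached from $\Omega$ by all the letters of $\pi$. Let $q_1$ be the number of plays, and let $q_2$ be the number of plays since the last insertion, with $q_2=\infty$ if there is none.

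Take $\xi^*\in K(\Omega_\pi)$ and apply Lemma 3 to the whole string of letters. Realize its steps by Lemma 2, using the records on the first $i$ blocks and the game histograms on played blocks. This gives $14\tau$-trajectories for the actual data followed by the simulated data, separated by a jump of at most $2\tau$ at each insertion.

Remove each jump by applying Lemma 1 to the segment after it. Insertions are at least one time unit apart, so each correction vanishes by the next insertion. The result is one $18\tau$-trajectory that ends within $2\tau$ of $\xi^*$. It lies in $\Xi^{20\tau}(h)$ at time $i\tau$, and afterwards it is in closed loop with $\Gamma$. By Definition 3,
$$
K(\Omega_\pi)\subseteq\mathcal X_s^{3\tau}\times\Theta,\qquad
K(\Omega_\pi)\subseteq\mathcal X_r^{3\tau}\times\Theta\ \text{ if }q_1\tau\ge T_r. \tag{7}
$$

Define
$$r(\pi)\triangleq\max\{0,\ \lceil T_r/\tau\rceil-q_1,\ 1/\tau-q_2\}.$$
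For a nonempty memory $\Omega'$, let $R(\Omega')$ be the least $r(\pi)$ with $\Omega_\pi=\Omega'$, or $\infty$ if there is no such $\pi$. Put $R(\emptyset)=0$. One more play changes $r$ to $\max\{r-1,0\}$, so (7) gives (R1). If $r(\pi)=0$, any letter may be inserted next, so (7) gives (R2). Hence $R_\tau\le R$. The empty continuation and the single insertions prove the two claims. ∎

### D. Barrier Pair Construction

In the game, nature holds the output constant during a round. Actual noise can vary arbitrarily fast. We bridge this gap by applying the extremal aiming method of Krasovskii and Subbotin [15] to histograms.

For each memory of finite rank, fix a strategy as in (R1). For other memories, fix any strategy. Let $\phi_a(y)$, $a\in\mathcal G_y$, be the multilinear interpolation weights, with $y$ clipped to the unit cube. They are Lipschitz probability weights. On the cube, $\sum_a\phi_a(y)a=y$, and $\phi_a(y)>0$ implies $|y-a|\le\tau$.

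The controller $\Sigma_k$ starts with memory $\Omega_0$. At the start of each block it sets $e=0\in\mathbb R^{\mathcal G}$. It then performs $M$ rounds of length $\tau/M$:

1. For each $a$, choose $v(a)\in\mathcal G_u$ minimizing $e(a,\cdot)$. During the round, apply $u(t)=\sum_a\phi_a(y(t))v(a)$.
2. Put $p_{(a,v(a))}(t)=\phi_a(y(t))$, with all other weights zero. Let $\hat\nu$ be the mean of $p$ over the round.
3. At the end of the round, choose $a^*$ maximizing $e(a,v(a))$ among those $a$ with $\hat\nu(a,v(a))>0$. Enter $a^*$ as nature's move, and let $b^*$ be the strategy's reply.
4. Replace $e$ by $e+\hat\nu-\mathbf 1_{(a^*,b^*)}$, where $\mathbf 1_g$ is the unit vector at $g$.

At the end of the block, $\Omega$ becomes $\Omega\oplus(\mu,\sigma)$, where $\mu$ is the game histogram and $\sigma$ is the record. The state $x_k$ consists of finite data, a clock $t_c\in[0,\tau)$, and $O(J)$ real accumulators. Within a round, $u\in\mathcal U$ is a Lipschitz function of $y$, so the closed loop is well posed.

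Let $\mathcal T(x_k)$ be the set of end points of closed-loop $\tau$-trajectories that begin the current block in $K(\Omega)$ and bring the controller to $x_k$ within that block. At the start of a block, $\mathcal T(x_k)=K(\Omega)$. Define
$$
\bar{\mathbf B}(x_k)\triangleq
\begin{cases}
0,&R_\tau(\Omega)=0,\\[2pt]
\varepsilon+(1-\varepsilon)\dfrac{R_\tau(\Omega)-t_c/\tau}{\bar R+1},&0<R_\tau(\Omega)<\infty,\\[6pt]
2,&R_\tau(\Omega)=\infty,
\end{cases}
$$
$$
\mathbf B(\xi,x_k)\triangleq\max\Big\{\bar{\mathbf B}(x_k),\ \min\big\{2,\tfrac3\tau\operatorname{dist}(\xi,\mathcal T(x_k))\big\}\Big\}. \tag{8}
$$

**Proposition 3.** If $R_\tau(\Omega_0)<\infty$, then $(\mathbf B,\Sigma_k)$ is a barrier pair, and $\Sigma_k$ has margin $\tau$ from $\Xi_0$.

*Proof.* In each round,
$$\langle e,\hat\nu\rangle\le e(a^*,v(a^*))\le e(a^*,b^*).$$
So $|e|_2^2$ grows by at most $|\hat\nu-\mathbf 1_{(a^*,b^*)}|_2^2\le2$. At the end of the block, the mean $\nu$ of $p$ satisfies
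$$|\nu-\mu|_1=|e|_1/M\le\sqrt{2J/M}\le\tau .$$
If $|y|\le1$, then $h=\sum_gp_gg$, and step 3 ensures the remaining condition for $\mu$ to cover the block.

Now consider a closed-loop $\tau$-trajectory that starts in $\mathcal T(x_k)$ with finite rank. Prefix it with a trajectory from the definition of $\mathcal T$. By Lemma 2 and (6), it ends the block in $K(\Omega\oplus(\mu,\sigma))$. By induction it remains in $\mathcal T(x_k(t))$, and the rank drops in each block until it is zero.

Every point of $\mathcal T$ is within $2\tau$ of $K(\Omega)$. Thus
$$
\mathcal T\subseteq\mathcal X_s^\tau\times\Theta\ \text{ at finite rank},\qquad \mathcal T\subseteq\mathcal X_r^\tau\times\Theta\ \text{ at rank zero}. \tag{9}
$$
This proves the margin, with $T_r=\bar R\tau$.

The function $\mathbf B$ is $3/\tau$-Lipschitz in $\xi$. If $\mathbf B\le1$, the rank is finite and $\operatorname{dist}(\xi,\mathcal T)\le\tau/3$. If $\mathbf B\le\varepsilon$, the rank is zero. So (9) gives (b). Property (c) holds because $K(\Omega_0)=\Xi_0$ and $\bar{\mathbf B}<1$ at finite rank.

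For (a), let $\mathbf B(s)\le1$ on a true trajectory. Take any point of $\mathcal T(x_k(s))$ at distance $d\le\tau/2$ from $\xi(s)$. While $\|x_p\|\le3/2$, Lemma 1 gives a $\tau$-trajectory from that point with the same data, and hence with the same controller states. It remains in $\mathcal T$. By (9), $x_p$ remains in $\mathcal X_s$, so this construction is valid for all time.

Taking the infimum over $d$ gives
$$\operatorname{dist}(\xi(t),\mathcal T(x_k(t)))\le\max\{0,1-(t-s)\}\operatorname{dist}(\xi(s),\mathcal T(x_k(s))).$$
Meanwhile $\bar{\mathbf B}$ decreases at rate at least $\lambda_1=(1-\varepsilon)/((\bar R+1)\tau)$ until it is zero. Hence (a) holds with $\varepsilon_0=\varepsilon/2$ and $\lambda=\min\{\varepsilon_0,\lambda_1\}$. ∎

**Theorem 1.** For the plant of Sec. II-A, the following are equivalent:

- **(i)** A barrier pair exists.
- **(ii)** Some causal controller has positive margin from $\Xi_0$.
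- **(iii)** $R_\tau(\Omega_0)<\infty$ for some resolution $\tau$.

For each resolution, either $R_\tau(\Omega_0)<\infty$ and (8) gives a barrier pair whose controller has margin $\tau$, or no causal controller has margin $20\tau$ from $\Xi_0$.

For rational data, $R_\tau$ and $\Sigma_k$ can be computed in time $\Phi(\tau,m,n_z)$ times a fixed polynomial in the input size. For $n_z=0$ and fixed $m$,
$$\Phi=2^{O(\tau^{-m-2}\log(1/\tau))}.$$
For fixed $n_z>0$, the bound has one more exponential.

*Proof.* Proposition 1 gives (i)⇒(ii). Proposition 2 with $i=0$ gives (ii)⇒(iii). Proposition 3 gives (iii)⇒(i). The last two propositions also give the stated alternative.

There are at most $(M+1)^{2J}(2/\tau+1)^{n_z}$ labelled letters. For fixed $m$ and $n_z$, the number of windows is therefore $2^{O(NJ\log M)}$. For each window, one linear program decides whether $K(\omega)$ is empty. For each face of $\mathcal X_s$ or $\mathcal X_r$, one linear program finds its inward shift, and another tests the inclusion in Definition 4. These programs have size polynomial in $N$, $J$ and the input size. A block game is solved by backward induction over at most $(M+1)^J$ vectors of counts.

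Let $S$ be the number of memories. The finite values of $R_\tau$ have no gap, since otherwise all finite values above the gap could be lowered by one. Hence $\bar R<S$.

We compute $R_\tau$ by lifting, as for progress measures [14]. Start with $R\equiv0$. While some memory violates (R1) or (R2), raise its value by one, replacing $S$ by $\infty$. If $R\le R_\tau$ and $R(\Omega)=R_\tau(\Omega)$, then $\Omega$ violates neither condition. So $R\le R_\tau$ is preserved, and the process stops at $R_\tau$ after at most $S^2$ raises. ∎

The dependence on $1/\tau$ cannot be made polynomial unless P = NP.

**Proposition 4.** For $m=2$ and $n_z=0$, it is NP-hard to distinguish plants with no safe controller from plants that admit margin $\eta$, even when $1/\eta$ is polynomial in the input size.

*Proof.* Take a graph with $E$ edges and an integer $1\le q\le E$. Deciding whether it has a cut of more than $q$ edges is NP-hard [16]. Assign a parameter $\theta_a$ to each vertex, and put $P=100E^2$ and $n=EP$. Consider
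$$\dot x_j=-x_j+x_{j+1}+g_j(\theta)y,\qquad x_{n+1}=0,\qquad y=w,\quad|w|\le1,$$
where the input has no effect. Let $x(0)=0$, and let $\mathcal X_s=\mathcal X_r$ be the unit cube. For the $i$-th edge $\{a,b\}$, put $g_{iP}=(\theta_a-\theta_b)/(2q+1)$. All other $g_j$ vanish.

The impulse response through $l$ stages is $s^{l-1}e^{-s}/(l-1)!$, a probability density with mean and variance $l$.

Suppose all cuts have at most $q$ edges. By convexity, $\sum_j|g_j|\le2q/(2q+1)$ on $\Theta$. On an $\eta$-trajectory, each $g_{iP}$ changes at rate at most $\eta$. Therefore
$$|x_j|\le(1+\eta)\Big(\frac{2q}{2q+1}+\eta En\Big)+\eta n\le1-\eta\qquad\text{for }\eta=\frac1{15E^2n}.$$

Otherwise, let $\theta$ be the sign vector of a larger cut and let $t=n+P$. Choose $w(t-s)=\operatorname{sign}g_{iP}$ for $|s-iP|<P/2$. By Chebyshev's inequality, the density with mean $iP$ has mass at most $1/(25E)$ outside this interval. Hence
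$$x_1(t)\ge\frac{2q+2}{2q+1}\Big(1-\frac2{25E}\Big)>1 .$$
Finally, dividing $y$ by 4 and slowing the dynamics by a factor of 10 gives (2) and reduces the margin by at most a factor of 10. ∎

## IV. Robust Fault Detection

The memory can also be updated while the original input is applied. We use it here to decide when to intervene, and then examine how much past data this decision needs.

### A. Switching Logic of $\Sigma_s$

At the start of each block, $\Sigma_s$ tests whether
$$R_\tau(\Omega\oplus\ell)<\infty\quad\text{for every letter }\ell. \tag{10}$$
If so, it applies $\hat u$ during the block and updates the memory by $(\sigma,\sigma)$, where $\sigma$ is the record. Otherwise it *overrides* $\hat u$ and runs $\Sigma_k$ for one block. The test can be tabulated offline.

**Theorem 2.** Suppose $R_\tau(\Omega_0)<\infty$. For every $\mathcal U$-valued $\hat u$ and every true trajectory from $\Xi_0$, the following hold.

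1. $x_p(t)\in\mathcal X_s$ and $u(t)\in\mathcal U$ at all times.
2. $\mathbf B=\bar{\mathbf B}$ at the start of each block and throughout every override.
3. Each uninterrupted override lasts at most $\bar R\tau$.
4. A block is overridden only if no causal controller has margin $20\tau$ from $\Xi^{20\tau}(h)$, where $h$ is the entire measured past.

*Proof.* We claim that every block starts with $\xi\in K(\Omega)$ and finite rank. This holds initially. In both modes the histograms cover the data, so Lemma 2 and (6) preserve the inclusion. The rank stays finite by (10) when $\hat u$ is applied, and by (R1) otherwise.

During a block, $\xi$ stays within $2\tau$ of $K(\Omega)$, so (R1) gives item 1. At the times in item 2 we have $\xi\in\mathcal T(x_k)$, so the distance in (8) vanishes. Test (10) holds at rank zero by (R2), and each overridden block lowers the rank. This gives item 3. Item 4 is Proposition 2. ∎

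Item 4 also compares $\Sigma_s$ with any other design. Fix any barrier pair, such as one from [1], with barrier function $\mathbf B'$, and fix $\beta_0<1$. By Proposition 1, for all small $\tau$, our system passes $\hat u$ whenever $\Xi^{20\tau}(h)$ lies in $\{\xi:\mathbf B'(\xi,x_k')\le\beta_0\}$ for some controller state $x_k'$.

### B. Length of the Window

Let $n_z=0$ and $\eta=20\tau$. Until its first override, $\Sigma_s$ uses only the clock and the last $(N+1)\tau=O(1/\eta)$ time units of data. This order is optimal in the worst case.

**Proposition 5.** Consider $\dot x=u/4$ and $y=x/4+w$, with $\bar w=1/8$, $x(0)=0$ and $\mathcal X_s=\mathcal X_r=[-1,1]$. Suppose a safe switching rule passes $\hat u$ whenever some controller has margin $\eta$ from $\Xi^\eta(h)$. If, until its first override, it uses only the clock and the last $T$ time units of data, then $T>1/(8\eta)-6$.

*Proof.* Suppose $\eta(T+6)\le1/8$, so that $\eta\le1/48$. On an $\eta$-trajectory, the feedback $u=-\operatorname{sat}(20y)$ equals $-\operatorname{sign}x$ when $|x|\ge7/8$. It therefore has margin $\eta$ from $[-7/8,7/8]$. The set $\Xi^\eta(h)$ lies within $\eta t$ of the true state. Up to time $T+6$, the rule must thus pass $\hat u$ whenever $|x|\le3/4$.

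Compare two experiments. On $[0,2]$, the first has $\hat u=0$ and the second has $\hat u=1$. Both have $\hat u=0$ on $(2,T+3]$ and $\hat u=1$ on $(T+3,T+6]$. In both, admissible noise produces $y=\max\{0,t-T-3\}/16$.

The rule passes $\hat u$ throughout the first experiment, and until time $T+3$ in the second. From then on, their last $T$ time units of data agree. So it passes $\hat u$ throughout the second experiment, which reaches $x=5/4$. ∎

## V. Example

We now show that Theorem 1 certifies strictly more plants than [1], even within the SISO class considered there. The example uses the classical limit on LTI gain margins [17] and the idea of overcoming it by periodic control [18].

### A. System Model

Let $G_p(s)=k(s-1)/(s^2-4)$, with $k\in[1,\bar k]$ and $\bar k>4$. In the realization used in [1],
$$\dot x_1=4y-ku,\qquad\dot x_2=x_1+ku,\qquad y=x_2+w .$$
Let $\mathcal X_s$ be the unit square, $\mathcal X_r=\varepsilon\mathcal X_s$ and $\mathcal X_0=\{0\}$. Positivity of the margin does not depend on the rescaling (2).

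### B. Safety Control

**Proposition 6.** For every $\bar w>0$, no LTI controller of finite order is safe for all constant $k\in[1,\bar k]$. For all sufficiently small $\bar w$, a barrier pair exists, even if $k(t)$ varies arbitrarily in $[1,\bar k]$.

*Proof.* Let $u=(n_c/d_c)y$ with coprime polynomials, and put $\chi_k=(s^2-4)d_c-k(s-1)n_c$. The maps from $w$ to $y$ and $u$ are $s^2d_c/\chi_k$ and $s^2n_c/\chi_k$. Safety therefore requires that no $\chi_k$ vanish in the open right half-plane.

Since $\chi_k$ is affine in $k$, the ratio $\psi=\chi_{\bar k}/\chi_1$ omits $(-\infty,0]$ there. Thus $\sqrt\psi$ maps the half-plane into itself, with $\psi(1)=1$ and $\psi(2)=\bar k$. The Schwarz–Pick lemma gives
$$\frac{\sqrt{\bar k}-1}{\sqrt{\bar k}+1}\le\frac13,$$
which contradicts $\bar k>4$.

For the second claim, put $r_\pm=x_1\pm2x_2$. Then
$$\dot r_+=2r_++ku+4w,\qquad\dot r_-=-2r_--3ku+4w,\qquad y=\tfrac14(r_+-r_-)+w.$$
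Choose $T>0$ with $\gamma\triangleq e^{4T}(1-1/\bar k)<1$. We use a controller of period $2T$ and consider its $\eta$-trajectories.

On the first half-period, apply $u=0$ and fit $y$ by least squares with the independent functions $e^{\pm2t}$. This gives an estimate $\hat r=r_+(T)+O(\bar w+\eta)$. On the second half-period, apply $u=-\hat r\big/\big(\bar k\int_0^Te^{-2s}ds\big)$. For some $\kappa\in[1/\bar k,1]$,
$$r_+(2T)=e^{2T}\big(r_+(T)-\kappa\hat r\big)+O(\bar w+\eta).$$
Hence $|r_+(2T)|\le\gamma|r_+(0)|+O(\bar w+\eta)$. The mode $r_-$ is stable, so $x_p$ and $u$ are $O(\bar w+\eta)$ uniformly in time. For small $\bar w$ and $\eta$, the input limit is inactive and the controller has margin $\eta$. Theorem 1 provides the barrier pair. ∎

The designs in [1] and [2] return LTI controllers. They are therefore infeasible for this plant for every choice of multipliers and every positive noise bound.

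## VI. Discussion

Theorem 1 makes a failed synthesis informative: it excludes every causal controller with margin $20\tau$, including adaptive ones. Theorem 2 gives the same kind of justification for each intervention. Both allow time-varying coefficients, and neither enumerates parameter vertices or grids the state space.

The equivalence concerns the barrier pairs of Definition 2. The pair we construct has a nonquadratic barrier function and a hybrid controller with feedthrough. The margin includes a slow drift of the constant parameters, which every barrier pair tolerates in the sense of Proposition 1. Safety at zero margin is not decided, and a search over $\tau$ terminates only when a barrier pair exists.

Finally, the factor $\Phi$ is far too large for direct computation, and we report no numerical implementation. When the matrix inequalities of [1] or [2] are feasible, they remain the cheaper design.
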